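# Separable Convex Constraints: the Optimal Barrier Parameter up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the smallest parameter of a self-concordant barrier for the constraint $f_1(z_1)+\cdots+f_\ell(z_\ell)\le t$, where the $f_i$ are arbitrary closed convex functions of boundedly many variables. The answer is an explicit formula in the asymmetry of the Bregman divergences of the terms. Its consequences include: (1) for $\ell$ copies of one function, the optimal parameter grows linearly in $\ell$ unless the function is quadratic, at a rate comparable to the cube of its asymmetry; (2) linear growth occurs even for analytic functions with condition number arbitrarily close to one; and (3) changing the weights of the terms can reduce the optimal parameter from order $\ell$ to a constant. The lower bound holds for all barriers. The matching barrier is constructed through its Legendre–Fenchel conjugate.

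## 1. Introduction

Consider a convex constraint of the form
$$\sum_{i=1}^{\ell} f_i(A_ix+b_i)\le g^\top x+\gamma ,$$
where each $f_i:\mathbb R^{d_i}\to\mathbb R\cup\{+\infty\}$ is a closed convex function whose domain has nonempty interior. An interior-point solver treats this constraint as an affine preimage of the set
$$D:=\Big\{(t,z)\in\mathbb R\oplus\mathbb R^{d_1}\oplus\cdots\oplus\mathbb R^{d_\ell}:\ \sum_{i=1}^{\ell}f_i(z_i)\le t\Big\}. \tag{1}$$
It needs a $\vartheta$-*self-concordant (s.c.) barrier* for $D$, and the standard iteration bound is proportional to $\sqrt\vartheta$ [11]. We write $\vartheta^*(D)$ for the infimum of the possible values of $\vartheta$.

The solver DDS of Karimi and Tunçel [8] handles such sets in two ways. For a sum of squares it uses one logarithm, with $\vartheta=1$ for every $\ell$. For the other univariate functions in its table, it uses one barrier per term, so $\vartheta$ is proportional to $\ell$. The authors remark that the table can be extended by any univariate convex function. We ask what a new function really costs. Are there cheap functions other than squares? Do the costs of different terms add up?

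Theorem 2.1 answers these questions by giving $\vartheta^*(D)$ up to a factor that depends only on $\max_i d_i$. It differs from earlier bounds in the following ways:

- Earlier lower bounds that grow with the dimension exploit corners or homogeneity [6, 7, 11], or the geometry of $p$-norms [2, 12]. Ours also applies to smooth, strongly convex terms, and assumes no symmetry of the barrier.
- The general upper bound is the dimension [5, 9]. Our barrier is optimal up to a constant for each individual set (1), and its parameter can be bounded even when no term is quadratic.
- The terms may be different from each other, nonsmooth, and extended-valued.

Section 2 states the formula, and Sections 3 and 4 evaluate it for several classes of constraints. Appendix A lists the standard facts we use. The lower bound is proved in Appendix B. Appendix C constructs the barrier from its Legendre–Fenchel (LF) conjugate, and Appendix D discusses related work.

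## 2. How to calculate the optimal barrier parameter

**Definition 2.1.** A *chord* of a closed convex function $f$ is a pair of points $(x,u)$, $(y,v)$ in the graph of $\partial f$. Its two Bregman divergences are
$$B:=f(y)-f(x)-\langle u,y-x\rangle,\qquad B':=f(x)-f(y)-\langle v,x-y\rangle .$$
Its *size* is $S:=B+B'=\langle v-u,y-x\rangle$, and its *skew* is $T:=|B'-B|$. The *defect* of $f$ is
$$\kappa(f):=\sup_{\text{chords}}\big(T-S^{3/2}\big).$$

Since $T\le S$, we have $0\le\kappa(f)\le 4/27$. Replacing $f$ by $\lambda f$ multiplies sizes and skews by $\lambda$. They are unchanged if we add an affine function, make an invertible affine change of variables, or replace $f$ by its LF conjugate $f_*$.

**Theorem 2.1.** *Let $D$ be as in (1), let $d:=\max_i d_i$, and define*
$$\mathcal K:=\sup_{\lambda>0}\ \sum_{i=1}^{\ell}\kappa(\lambda f_i).$$
*There are an absolute constant $c>0$ and a constant $C_d$ depending only on $d$ such that*
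$$c\,(1+\mathcal K)\ \le\ \vartheta^*(D)\ \le\ C_d\,(1+\mathcal K).$$

The supremum is outside the sum. Two terms add their costs only if they have a defect at the same scale $\lambda$.

**Note:** The lower bound also applies to formulations with auxiliary variables that project onto $D$ with bounded fibers, such as the one in DDS; see (A3). It concerns $D$ itself, and a particular affine slice of $D$ may admit a better barrier.

**Note:** Some dependence on $d$ is necessary. If $\ell=1$ and $f_1$ is the indicator of $\mathbb R^d_+$, then $\vartheta^*(D)=d+1$. We do not optimize the constants, and our barrier is not in closed form.

We will use the following identity twice. The signed skew of a chord is
$$B'-B=\langle u+v,y-x\rangle-2\big(f(y)-f(x)\big). \tag{2}$$
Hence, if $(0,0)$, $(x,u)$ and $(y,v)$ lie in the graph of $\partial f$, the signed skews around this triangle add up to
$$\langle u,y\rangle-\langle v,x\rangle. \tag{3}$$

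## 3. Sums of identical terms

Define the *asymmetry* $\omega(f)\in[0,1]$ as the supremum of $T/S$ over chords with $S>0$, or as $0$ if there are none. For a Legendre function, $\omega=(1-\alpha)/(1+\alpha)$, where $\alpha$ is the symmetry coefficient that Bauschke, Bolte and Teboulle [1] use to choose step sizes in first-order methods.

**Corollary 3.1.** *We always have $\vartheta^*(D)\le C_d\big(1+\sum_i\omega(f_i)^3\big)$. If all the $f_i$ equal $f$, then*
$$\vartheta^*(D)=\Theta_d\big(1+\ell\,\omega(f)^3\big).$$
*In particular, $\vartheta^*(D)$ grows linearly in $\ell$ unless $f$ is a polynomial of degree at most two on $\mathbb R^d$.*

*Proof.* For a chord with $S>0$, we have $\sup_{\lambda>0}\big(\lambda T-(\lambda S)^{3/2}\big)=\frac4{27}(T/S)^3$. Therefore
$$\sup_{\lambda>0}\kappa(\lambda f)=\tfrac4{27}\,\omega(f)^3, \tag{4}$$
and the two estimates follow from Theorem 2.1.

Assume $\omega(f)=0$, and translate the graph of $\partial f$ so that it contains the origin. The symplectic form (3) vanishes on this graph, so the graph spans a subspace of dimension at most $d$. The domain of $\partial f$ has nonempty interior, so this subspace is the graph of a linear map. The map is symmetric by (3), and positive semidefinite by monotonicity. Since $\partial f$ is maximal monotone, it equals this map. ∎

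## 4. Weighted sums

### 4.1. Geometric, entropy, and $p$-norm terms

For the functions accepted by DDS, the weights do not affect the order of $\vartheta^*(D)$, and the costs add up.

**Table 1.** The cost of one term, up to absolute constants.

| function | cost |
|---|---|
| $-\ln z$, $\ z\ln z$, $\ 1/z$, $\ -z^p$ with $0\le p\le1$, on the positive half-line | $1$ |
| $e^z$ | $1$ |
| $u\ln(u/z)$ | $1$ |
| $\lvert z\rvert^p$, $\ p\ge1$ | $\lvert 1-2/p\rvert^3$ |

**Corollary 4.1.** *Suppose that each $f_i$ is a positive multiple of the closure of a function in Table 1. The exponents may depend on $i$. Then $\vartheta^*(D)$ is within absolute constant factors of one plus the sum of the costs.*

*Proof.* Suppose that the domain of $f$ is not the whole space. Restrict $f$ to a ray that starts at an interior point and leaves the domain, and subtract a supporting affine function at that point. We get a convex function $\psi\ge0$ with $\psi(0)=0$, whose domain ends at some $\bar r<\infty$.

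Move $(r,v)$ along the graph of $\partial\psi$, so that $r\to\bar r$ and $v\to\infty$. For fixed $r'<\bar r$ we have $\psi(r)\le\psi(r')+v(\bar r-r')$, and so $\psi(r)=o(v)$. The chord from the origin to $(r,v)$ thus has $S=rv\to\infty$ continuously and $T/S\to1$. Taking $S=4/(9\lambda)$ and using (A5) gives $\kappa(\lambda f)\to4/27$ as $\lambda\to0$. This covers the first and third rows, and the second by conjugation.

For $f=|z|^p$, homogeneity makes $\kappa(\lambda f)$ independent of $\lambda$. By (4), it remains to show $\omega(f)=\Theta(|1-2/p|)$. The chord from $(0,0)$ to $(1,p)$ has $T/S=|1-2/p|$. For the upper bound, we may assume that $|p-2|\le\frac12$ and that the chord lies over $[x,1]$ with $-1\le x<1$. Then $T=\big|\int_x^1(2r-x-1)(f''(r)-f''(1))\,dr\big|$, so
$$\frac TS\le\frac{\int_x^1\big||r|^{p-2}-1\big|\,dr}{\int_x^1|r|^{p-2}\,dr}\le|p-2|\,\frac{\int_x^1|r|^{-1/2}\big|\ln|r|\big|\,dr}{\int_x^1|r|^{1/2}\,dr}=O(|p-2|).$$
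Now let $\lambda\to0$ in the definition of $\mathcal K$. ∎

### 4.2. Weights that change the answer

**Example 4.1.** Let $0<\epsilon\le1$ and $\alpha_1,\ldots,\alpha_\ell>0$, and consider the constraint
$$\sum_{i=1}^{\ell}\alpha_i\,(z_i^2+\epsilon\cos z_i)\le t .$$
Let $n$ be the largest number of weights in one interval $[2^k,2^{k+1})$, $k\in\mathbb Z$. Then
$$\vartheta^*(D)=\Theta(1+\epsilon^3n).$$

To see this, let $f:=z^2+\epsilon\cos z$. A chord over an interval of length $h$ has $S\ge h^2$ and, by (2), $T\le\epsilon\min\{4h,h^3\}$. So $\epsilon^{-3}\kappa(\epsilon^2\lambda f)$ vanishes for $\lambda\ge1$ and is at most $4\lambda^{3/4}$ for $\lambda<1$. Summing a geometric series gives $\mathcal K=O(\epsilon^3n)$. The chord over $[0,\pi]$ has $S=2\pi^2$ and $T=4\epsilon$, so $\epsilon^{-3}\kappa(\epsilon^2\lambda f)\ge\lambda$ for $\lambda\le10^{-3}$. This gives the reverse bound.

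With equal weights, the left-hand side of the constraint is analytic and has condition number $1+O(\epsilon)$, yet every barrier has parameter $\Omega(\epsilon^3\ell)$. With $\epsilon=1$ and $\alpha_i=2^i$, there is a barrier whose parameter is bounded independently of $\ell$. Thus the upper bound in Corollary 3.1 can overestimate $\vartheta^*(D)$ by a factor of order $\ell$.

## References

[1] H. H. Bauschke, J. Bolte, and M. Teboulle, *A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications*, Math. Oper. Res., 42 (2017).

[2] S. Bubeck, M. B. Cohen, Y. T. Lee, and Y. Li, *An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time*, STOC 2018; arXiv:1711.01328.

[3] S. Bubeck and R. Eldan, *The entropic barrier: a simple and optimal universal self-concordant barrier*, arXiv:1412.1587.

[4] R. Chares, *Cones and interior-point algorithms for structured convex optimization involving powers and exponentials*, PhD thesis, UCLouvain, 2009.

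[5] S. Chewi, *The entropic barrier is $n$-self-concordant*, arXiv:2112.10947.

[6] H. Fawzi and J. Saunderson, *Optimal self-concordant barriers for quantum relative entropies*, arXiv:2205.04581.

[7] R. Hildebrand, *A lower bound on the barrier parameter of barriers for convex cones*, Math. Program., 142 (2013).

[8] M. Karimi and L. Tunçel, *Domain-Driven Solver (DDS) Version 2.0*, arXiv:1908.03075.

[9] Y. T. Lee and M.-C. Yue, *Universal barrier is $n$-self-concordant*, arXiv:1809.03011.

[10] Yu. Nesterov, *Lectures on Convex Optimization*, Springer, 2018.

[11] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[12] V. Pirau and R. Hildebrand, *Improving the lower bound on the barrier parameter*, arXiv:2612.13010.

[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[14] R.-J. Zhang, W. Fu, and Y.-H. Dai, *The optimal barrier parameter of the three-dimensional power cone*, arXiv:2611.06404.

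## Appendix A. Self-concordant functions

A convex $C^3$ function $\Phi$ on an open convex set is *s.c.* if it tends to $+\infty$ at the boundary and $|\Phi'''[h,h,h]|\le2(\Phi''[h,h])^{3/2}$ for all $h$. It is a *$\vartheta$-s.c. barrier* for the closure of its domain if also $(\Phi'[h])^2\le\vartheta\,\Phi''[h,h]$. Facts (A1)–(A4) can be found in [11, Chapters 2 and 5] and [10, Chapter 5]; for (A3), see also [4].

**(A1)** If $\Phi$ is a $\vartheta$-s.c. barrier for a proper subset $E$ of the space, then $\vartheta\ge1$, and $\Phi'(x)[y-x]\le\vartheta$ for all $x\in\operatorname{int}E$ and $y\in E$. If $E$ contains no line, then $\Phi''\succ0$.

**(A2)** Parameters add under direct sums of barriers. They are preserved by restriction to an affine subspace that meets the interior.

**(A3)** Partial minimization of a s.c. function with positive definite Hessian preserves the s.c. inequality, provided the minima are attained. If a line-free set $E$ has a $\vartheta$-s.c. barrier, and the kernel of a surjective linear map meets the recession cone of $E$ only at $0$, then the image of $E$ has a $\vartheta$-s.c. barrier.

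**(A4)** If $\Psi$ is s.c. and $\Psi''\succ0$, then $\Psi_*$ is s.c. and its domain is the range of $\Psi'$. Moreover, $\Psi_*'(\Psi'(p))=p$ and $\Psi_*''(\Psi'(p))=\Psi''(p)^{-1}$.

**(A5)** If a line meets $\operatorname{int}\operatorname{dom}f$, every chord of the restriction of $f$ to that line comes from a chord of $f$ with the same size and skew [13, Theorem 23.9]. The subdifferential graph of a closed proper convex function of one variable is a continuous nondecreasing curve, unbounded in both directions [13, Section 24].

If the epigraph of some $f_i$ contains a line, then after a linear change of variables and subtraction of a linear function, $f_i$ does not depend on one of its variables. Deleting this variable changes neither $\vartheta^*(D)$ nor $\mathcal K$, and constant terms can be dropped. If no term remains, $D$ is a half-line and the theorem is trivial. So we assume from now on that no epigraph contains a line. Then the sets
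$$U_i:=\operatorname{int}\operatorname{dom}(f_i)_*$$
are nonempty, and $D$ contains no line.

## Appendix B. A lower bound for every barrier

A barrier lets us approximate the sum of the terms, with error at most $\vartheta$, by a difference of two s.c. functions. We show that such a difference cannot reproduce large third differences in many coordinates at once. For a univariate function $g$, define
$$\Delta_hg(x):=g(x+3h)-3g(x+2h)+3g(x+h)-g(x),\qquad \Delta g:=\Delta_1g(0).$$

### B.1. Third differences

**Lemma B.1.** *Let $g_i:\mathbb R\to\mathbb R$, $i\in\{1,\ldots,\ell\}$, be convex and not affine, with $L_i$-Lipschitz derivatives. If the epigraph of $g(s):=\sum_ig_i(s_i)$ has a $\vartheta$-s.c. barrier $\Phi$, then*
$$\sum_i|\Delta g_i|\le72\,\vartheta+512\sum_iL_i^{3/2}.$$

*Proof.* For $\eta\in\{1,2\}$, define
$$G_\eta(s):=\min_t\{\Phi(t,s)+\eta t\}.$$
By (A1), $-\partial_t\Phi\le\vartheta/(t-g(s))$, so the minimum is attained at some $t_\eta(s)>g(s)$. By (A3), $G_\eta$ is s.c. Put
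$$e_{\eta,i}(s):=\sup_r\big\{\partial_iG_\eta(s)(r-s_i)-\eta\big(g_i(r)-g_i(s_i)\big)\big\}\ge0 .$$
We have $\Phi'(t_\eta(s),s)=(-\eta,G_\eta'(s))$. Apply (A1) with $y=(g(s'),s')$ and take the supremum over $s'$. Since $g$ is separable, we get
$$\eta\big(t_\eta(s)-g(s)\big)+\sum_ie_{\eta,i}(s)\le\vartheta. \tag{5}$$
Comparing the two minimization problems gives $t_2\le G_2-G_1\le t_1$. Hence
$$R:=G_2-G_1-g\quad\text{satisfies}\quad 0\le R\le\vartheta. \tag{6}$$

Fix $\eta$, $i$, and all coordinates other than $s_i$. Let $\gamma$ and $e$ denote $G_\eta$ and $e_{\eta,i}$ as functions of $s_i$, and put $\sigma:=\gamma'(3)-\gamma'(0)$. Taking $r=4$ in $e(3)$ and $r=-1$ in $e(0)$ gives
$$\sigma\le e(0)+e(3)+8L_i. \tag{7}$$

We claim that $|\Delta\gamma|\le\min\{\sigma,4\sigma^{3/2}\}$. The number $\Delta\gamma$ is the difference of two second differences, each lying in $[0,\sigma]$. This proves the claim when $\sigma\ge1/12$. If $\sigma<1/12$, then $(\gamma'')^{-1/2}=\sqrt{3/\sigma}>6$ at some point of $[0,3]$. This function is $1$-Lipschitz by self-concordance, so $\gamma''\le4\sigma/3$ on $[0,3]$. Then $|\Delta\gamma|\le\max_{[0,3]}|\gamma'''|\le4\sigma^{3/2}$, as claimed.

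Use (7) with the first bound when $e(0)+e(3)\ge8L_i$, and with the second bound otherwise. We obtain
$$|\Delta\gamma|\le2\big(e(0)+e(3)\big)+256L_i^{3/2}. \tag{8}$$

Choose signs $\epsilon_i\in\{\pm1\}$ with $\epsilon_i\Delta g_i=|\Delta g_i|$. For $\zeta\in[-\frac12,\frac12]$, let the $s_i$ be independent and take the values $0,1,2,3$ with probabilities
$$\tfrac18(1-\zeta\epsilon_i),\quad\tfrac38(1+\zeta\epsilon_i),\quad\tfrac38(1-\zeta\epsilon_i),\quad\tfrac18(1+\zeta\epsilon_i).$$
Write $\Delta^{(i)}$ for $\Delta$ applied in the $i$th coordinate. Then
$$\frac{d}{d\zeta}\,\mathbb E R=\frac18\sum_i\epsilon_i\,\mathbb E\,\Delta^{(i)}R .$$
By (6) and the mean value theorem, we can fix $\zeta$ such that $\big|\sum_i\epsilon_i\,\mathbb E\,\Delta^{(i)}R\big|\le8\vartheta$.

Each value of $s_i$ has probability at least $1/16$, so $\mathbb E\big(e(0)+e(3)\big)\le16\,\mathbb E\,e_{\eta,i}(s)$. Now (8) and (5) give
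$$\sum_i\mathbb E\,|\Delta^{(i)}G_\eta|\le32\,\vartheta+256\sum_iL_i^{3/2}.$$
The lemma follows from $\Delta g_i=\Delta^{(i)}(G_2-G_1-R)$. ∎

### B.2. Proof of the lower bound in Theorem 2.1

Let $D$ have a $\vartheta$-s.c. barrier. Multiplying all the terms by $\lambda$ replaces $D$ by a linearly isomorphic set. Since $\vartheta\ge1$, it suffices to prove
$$\sum_i\big(T_i-S_i^{3/2}\big)\le2^{34}(\vartheta+1) \tag{9}$$
for every choice of one chord of each $f_i$. An index with $S_i=0$ contributes nothing, and we remove it by fixing $z_i$ at an interior point of $\operatorname{dom}f_i$. For the other indices, we may assume that the chord joins $(0,0)$ to $(y_i,v_i)$ and that $f_i(0)=0$.

We first smooth the terms. Since $\langle v_i,y_i\rangle=S_i>0$, there is a matrix $Q_i\succ0$ with $Q_iy_i=v_i$. Define
$$q_i(z):=\tfrac12z^\top Q_iz,\qquad \tilde f_i(z):=\min_{z'}\{f_i(z')+q_i(z-z')\}.$$
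The epigraph of $\sum_i\tilde f_i$ is the Minkowski sum of $D$ and the epigraph of $\sum_iq_i$. The latter has a $1$-s.c. barrier, and its only recession direction is the upward one. By (A2) and (A3), the Minkowski sum has a $(\vartheta+1)$-s.c. barrier.

Put $g_i(s):=\tilde f_i(2sy_i)$. By restriction, the epigraph of $\sum_ig_i(s_i)$ also has a $(\vartheta+1)$-s.c. barrier. Both $\tilde f_i$ and $q_i-\tilde f_i$ are finite and convex, so $g_i'$ is $4S_i$-Lipschitz. The minimizers defining $\tilde f_i(0)$ and $\tilde f_i(2y_i)$ are $0$ and $y_i$. Therefore
$$g_i(0)=g_i'(0)=0,\qquad g_i(1)=f_i(y_i)+\tfrac12S_i,\qquad g_i'(1)=2S_i .$$
In particular, $g_i$ is not affine, and by (2),
$$T_i=\big|g_i'(0)+g_i'(1)-2\big(g_i(1)-g_i(0)\big)\big|. \tag{10}$$

For $x\in\mathbb R$ and $h>0$, apply Lemma B.1 to the functions $s\mapsto2^{-26}h^{-2}g_i(x+hs)$, with $L_i=2^{-24}S_i$. This gives
$$\sum_i|\Delta_hg_i(x)|\le h^2E,\qquad E:=72\cdot2^{26}(\vartheta+1)+\tfrac12\sum_iS_i^{3/2}. \tag{11}$$

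For a univariate $g$, let $P_h(x):=(g(x+h)-g(x-h))/(2h)$. Direct expansion shows that
$$P_1(0)+P_1(1)-2\big(g(1)-g(0)\big)=\tfrac12\Delta_1g(-1),$$
$$P_{2h}(x)-P_h(x)=\frac{\Delta_hg(x-h)+\Delta_hg(x-2h)}{4h}.$$
Take $g=g_i$ and telescope the second identity over $h=2^{-k}$, $k\ge1$, at $x=0$ and at $x=1$. Since $P_h(x)\to g_i'(x)$, (10) and (11) yield
$$\sum_iT_i\le\tfrac12E+\sum_{k\ge1}2^{-k}E\le2E .$$
This implies (9). ∎

## Appendix C. A matching s.c. barrier and its LF conjugate

We smooth each $(f_i)_*$ by a Laplace transform. The temperature depends on the term and on the scale, and is roughly the square of the asymmetry at that scale.

In this appendix, $c$ and $C$ denote positive constants depending only on $d$. We use a number $\delta\in(0,1/24]$, which is fixed in terms of $d$ in Lemma C.3. Until then, the constants do not depend on $\delta$. In C.1 and C.2 we treat one term, dropping the index $i$ from $f_i$, $U_i$ and $d_i$.

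### C.1. Level sets and the Laplace transform

For $\beta>0$, define
$$w(\beta):=\max\Big\{\ell^{-1/3},\ \sup_{\text{chords},\ S>0}\ \frac TS\,e^{-\delta|\ln(\beta S)|}\Big\}\le1. \tag{12}$$
The function $\ln w$ is $\delta$-Lipschitz in $\ln\beta$. It follows from (12) that
$$T\le32\,w(1/s)\,s\qquad\text{for every chord with } S\le16s. \tag{13}$$

Fix $u\in U$ and $x\in\partial f_*(u)$, and put
$$V(z):=f(x+z)-f(x)-\langle u,z\rangle\ge0,\qquad K_s:=\{z:V(z)\le s\}.$$
For $s>0$, the set $K_s$ is a convex body containing $0$. For a unit vector $\theta$, let $r(s,\theta):=\max\{r\ge0:r\theta\in K_s\}$. This is concave and nondecreasing in $s$, so its right derivative satisfies $0\le s\,\partial_sr\le r$.

Call $\theta$ *regular* if the line $\mathbb R\theta$ meets $\operatorname{int}\operatorname{dom}V$. Regular lines cover the interior of $K_s$. We may therefore ignore the other directions when integrating or taking suprema over $K_s$.

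**Lemma C.1.** *There are absolute constants $C_0$ and $w_0\in(0,1/64]$ with the following property. Let $\theta$ be regular, $r_\pm:=r(s,\pm\theta)$ and $w:=w(1/s)$. Then*
$$|s\,\partial_sr_+-\tfrac12r_+|\le C_0w\,r_+,\qquad|r_+-r_-|\le C_0w\,(r_++r_-).$$
*If $w<w_0$, then also $s\,\partial_sr_+\le\frac34r_+$.*

*Proof.* Taking $C_0\ge1/w_0$, we may assume $w<w_0$. If $r_+=0$, then $r(\cdot,\theta)\equiv0$ and the derivative bounds are trivial. The remaining bound is symmetric, and $r_++r_->0$. So we may assume $r_+>0$.

Let $\psi(r):=V(r\theta)$. By (A5), its chords satisfy (13), and the graph of $\partial\psi$ contains a point $(r_1,p_1)$ with $r_1>0$ and $r_1p_1=4s$. The chord from the origin to this point gives $|4s-2\psi(r_1)|\le32ws$, so $\psi(r_1)>s$. Hence $r_+<r_1$ and $\psi(r_+)=s$.

Let $p_+$ be the right derivative of $\psi$ at $r_+$, and put $S_+:=r_+p_+\in[s,4s]$. By (13), $|S_+-2s|\le32ws$. Since $s\,\partial_sr_+/r_+=s/S_+$, this ratio differs from $\frac12$ by at most $16w$. Both derivative bounds follow.

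By continuity, the graph of $\partial\psi$ contains a point $(-\alpha r_+,-(2-\alpha)p_+)$ with $\alpha\in[0,2]$. The three chords joining this point, the origin and $(r_+,p_+)$ have sizes at most $4S_+\le16s$. By (3) and (13), $2|1-\alpha|S_+\le96ws$, so $\alpha=1+O(w)$.

Put $s':=\psi(-\alpha r_+)$. Using (13) again,
$$2s'=\alpha(2-\alpha)S_++O(ws)=2s\,(1+O(w)).$$
If $w_0$ is small enough, then $s'\ge s/2$, and $\alpha r_+=r(s',-\theta)$. The ratio $r(s',-\theta)/r(s,-\theta)$ lies between $1$ and $s'/s$. Thus $r_-=r_+(1+O(w))$. ∎

Fix also $h\in\mathbb R^d$. For $\xi$ near $0$, define
$$M(\beta,\xi):=\frac d2\ln\beta+\ln\int e^{\beta(\xi\langle h,z\rangle-V(z))}\,dz,\qquad M_{jk}(\beta):=\beta^j\,\partial_\beta^j\partial_\xi^kM(\beta,0).$$
For $0<b\le\beta$, define
$$m(\beta):=\beta\max_{z\in K_{1/\beta}}|\langle h,z\rangle|,\qquad\Lambda(b,\beta):=\int_b^\beta\mathbf 1[w(b')<w_0]\,\frac{db'}{b'}.$$

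**Lemma C.2.**

*(a) We have $m(b)\le e^{-\Lambda(b,\beta)/4}\,m(\beta)$.*

*(b) For $1\le j+k\le3$, with all functions evaluated at $\beta$,*
$$|M_{jk}|\le Cw\,m^k\quad(k\ne2),\qquad|M_{j2}|\le Cm^2,\qquad M_{02}\ge cm^2 .$$

*(c) If $|\xi|\,m(\beta)<1$, then $u+\xi h\in U$.*

*Proof.* (a) Let $\theta$ be regular with $r(\cdot,\theta)>0$. The derivative of $\ln(\beta\,r(1/\beta,\theta))$ with respect to $\ln\beta$ equals $1-s\,\partial_sr/r$ at $s=1/\beta$, almost everywhere. It is nonnegative, and it is at least $\frac14$ when $w(\beta)<w_0$. Integrate, multiply by $|\langle h,\theta\rangle|$, and take the supremum over $\theta$.

(b) Replacing $V$ and $h$ by $\beta V$ and $\beta h$, we may work at $\beta=1$. Write $w:=w(1)$, $m:=m(1)$ and $\nu:=\operatorname{vol}K_1$. Let
$$\mu_k(s):=\int_{K_s}\langle h,z\rangle^k\,dz=\frac1{d+k}\int\langle h,\theta\rangle^k\,r(s,\theta)^{d+k}\,d\theta .$$
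Since $K_s\subseteq(1+s)K_1$, we have
$$\int_{K_s}|\langle h,z\rangle|^k\,dz\le(1+s)^{d+k}m^k\nu .$$
Also $w(1/s)\le w\max\{s,1/s\}^{1/4}$. Put $P(s):=s^{-1/4}(1+s)^{d+4}$. For odd $k\le3$, pair $\theta$ with $-\theta$ and use the second estimate of Lemma C.1. For $k=0$, use the first estimate. We get
$$|\mu_k(s)|\le CwP(s)\,m^k\nu\quad(k\text{ odd}),\qquad\big|\tfrac d2\mu_0(s)-s\mu_0'(s)\big|\le CwP(s)\,\nu .$$

Let $I_k(\beta):=\partial_\xi^ke^{M(\beta,\xi)}\big|_{\xi=0}$. Integration over level sets, and then integration by parts, give
$$I_k(\beta)=\beta^{d/2+k+1}\int_0^\infty e^{-\beta s}\mu_k(s)\,ds,\qquad I_0'(\beta)=\beta^{d/2}\int_0^\infty e^{-\beta s}\big(\tfrac d2\mu_0(s)-s\mu_0'(s)\big)\,ds .$$
Differentiating under the integral sign shows that $|I_k^{(j)}(1)|\le Cm^k\nu$ for $j+k\le3$. This bound holds with an additional factor $w$ if $k$ is odd, or if $k=0$ and $j\ge1$. Moreover, $I_0(1)\ge\nu/e$.

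By the chain rule, $M_{jk}(1)$ is a fixed linear combination of products of the ratios $I_{k'}^{(j')}(1)/I_0(1)$ with $(j',k')\ne(0,0)$. In each product, the indices $k'$ add up to $k$. If $k$ is odd or zero, every product contains a ratio with the additional factor $w$. This proves the upper bounds.

Finally, $M_{02}(1)$ is the variance of $\langle h,z\rangle$ under the density $e^{-V}/I_0(1)$, which is at least $c/\nu$ on $K_1$. Choose $z^*\in K_1$ with $|\langle h,z^*\rangle|=m$. The subsets $\frac14K_1$ and $\frac34z^*+\frac14K_1$ of $K_1$ each have volume $4^{-d}\nu$. We have $|\langle h,z\rangle|\le m/4$ on the first and $|\langle h,z\rangle|\ge m/2$ on the second. So the variance is at least $cm^2$.

(c) By convexity, $|\langle h,z\rangle|\le m(\beta)V(z)$ on $\operatorname{dom}V\setminus K_{1/\beta}$. Hence $V-\xi\langle h,\cdot\rangle$ has bounded level sets, which is equivalent to $u+\xi h\in U$. ∎

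### C.2. The contribution of one term

Define $\ln\rho$ as the convolution, in the variable $\ln\beta$, of $\ln\min\{1,2w/w_0\}$ with a fixed smooth probability density supported in $[-1,1]$. Since $e^\delta\le2$, the smooth function $\rho$ satisfies
$$w\le\rho\le\min\{1,4w/w_0\},\qquad|\beta\rho'(\beta)|\le\delta\,\rho(\beta)\,\mathbf 1[w(\beta)<w_0]. \tag{14}$$
The indicator is justified because $w(\beta)\ge w_0$ implies $\rho(\beta)=1$, which is a maximum of $\rho$.

Define the *temperature* $\tau:=\rho^2$ and the new variable
$$\eta(\beta):=\int_0^\beta\tau(b)\,db .$$
Since $|\beta\tau'|\le2\delta\tau$, we have
$$\tfrac12\beta\tau(\beta)\le\eta(\beta)\le2\beta\tau(\beta). \tag{15}$$
As $\tau\ge\ell^{-2/3}$, the map $\beta\mapsto\eta$ is a diffeomorphism of $(0,\infty)$. We denote its inverse by $\beta(\eta)$.

By (14), $\rho(b)\le e^{\delta\Lambda(b,\beta)}\rho(\beta)$ for $b\le\beta$, and $|\tau'(b)|\,db\le2\delta\tau(b)\,|d\Lambda|$. With Lemma C.2(a), this gives, for $n\in\{0,1\}$ and $k\ge1$,
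$$\int_0^\beta|\tau'|\,\rho^nm^k\,db\le2\delta\,\rho(\beta)^{2+n}m(\beta)^k\int_0^\infty e^{(3\delta-1/4)\Lambda}\,d\Lambda\le16\,\delta\,\rho(\beta)^{2+n}m(\beta)^k. \tag{16}$$

On $(0,\infty)\times U$, consider the smooth function
$$L(\beta,u):=\frac d2\ln\beta+\ln\int e^{\beta(\langle u,z\rangle-f(z))}\,dz .$$
In the notation of C.1,
$$L(\beta,u+\xi h)=\beta\big(f_*(u)+\xi\langle h,x\rangle\big)+M(\beta,\xi). \tag{17}$$
Fix $u^0\in U$, and put $\bar L(b,u):=L(b,u)-L(b,u^0)$. With $\beta=\beta(\eta)$, define
$$H(\eta,u):=\tau(\beta)\bar L(\beta,u)-\int_0^\beta\tau'(b)\bar L(b,u)\,db+\int_1^\beta\tau(b)\,\partial_\beta L(b,u^0)\,db. \tag{18}$$

Let us check convergence at $b=0$. When $u$ ranges over a compact convex subset of $U$ containing $u^0$, the sets $x+K_1=\{z:f(z)+f_*(u)-\langle u,z\rangle\le1\}$ are uniformly bounded. By (17) and Lemma C.2, $\bar L(b,\cdot)$ and its derivatives up to order three are then $O(b+e^{-\Lambda(b,1)/4})$ for $b\le1$, uniformly in $u$. This bound is integrable against $|\tau'(b)|\,db$. So we may differentiate (18) three times in $u$ under the integral sign. Also,
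$$\partial_\eta H(\eta,u)=\partial_\beta L(\beta(\eta),u) \tag{19}$$
is smooth. Thus $H$ is $C^3$.

For $u$, $x$ and $h$ as before, put
$$J(\eta,\xi):=H(\eta,u+\xi h)-\eta\big(f_*(u)+\xi\langle h,x\rangle\big),\qquad J_{jk}:=\eta^j\,\partial_\eta^j\partial_\xi^kJ(\eta,0).$$

**Lemma C.3.** *If $\delta$ is small enough in terms of $d$, then for $1\le j+k\le3$,*
$$|J_{jk}|\le C\rho^3m^k\quad(k\ne2),\qquad|J_{j2}|\le C\rho^2m^2,\qquad J_{02}\ge c\rho^2m^2,$$
*where $\rho$ and $m$ are evaluated at $\beta(\eta)$.*

*Proof.* By (17) and (19), $\partial_\eta J=\partial_\beta M$. Since $d\beta/d\eta=1/\tau$,
$$J_{1k}=\frac\eta\beta M_{1k},\qquad J_{2k}=\frac{\eta^2}{\tau\beta^2}M_{2k},\qquad J_{30}=\frac{\eta^3}{\tau^2\beta^3}\Big(M_{30}-\frac{\beta\tau'}{\tau}M_{20}\Big).$$
The three prefactors are at most $8\tau$ by (15). The bounds for $j\ge1$ follow from Lemma C.2(b) and $w\le\rho$.

For $j=0$, use (17), (18) and the identity $\beta\tau(\beta)-\int_0^\beta b\,\tau'(b)\,db=\eta$ to get
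$$J_{0k}=\tau(\beta)M_{0k}(\beta)-\int_0^\beta\tau'(b)M_{0k}(b)\,db .$$
Lemma C.2(b) and (16) give the upper bounds, and also $J_{02}\ge(c-C\delta)\rho^2m^2$. We fix one $\delta$, for all the terms, with $C\delta\le c/2$. ∎

### C.3. Adding the costs

We now restore the index $i$, and define
$$W:=1+\sup_{\eta>0}\sum_{i=1}^\ell\rho_i(\beta_i(\eta))^3 .$$

**Lemma C.4.** *We have $W\le C(1+\mathcal K)$.*

*Proof.* Fix $\eta$, and write $\beta_i:=\beta_i(\eta)$ and $w_i:=w_i(\beta_i)$. By (14), it suffices to bound $\sum_iw_i^3$. The indices with $w_i=\ell^{-1/3}$ contribute at most $1$. For every other index, (12) provides a chord of $f_i$ with
$$T_i/S_i\ge\tfrac12w_i\,e^{\delta|\ln(\beta_iS_i)|}.$$
Let $k_i:=\lfloor\ln(\eta S_i/w_i^2)\rfloor$. By (14) and (15), $\eta/w_i^2$ is within absolute constant factors of $\beta_i$. Hence $T_i/S_i\ge c_1e^{\delta|k_i|}w_i$ for an absolute constant $c_1>0$.

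Fix $k\in\mathbb Z$, and put $A:=c_1e^{\delta|k|}$ and $\lambda:=\frac14\eta A^2e^{-k-1}$. If $k_i=k$, then
$$\frac{A^2w_i^2}{4e}\le\lambda S_i\le\frac{A^2w_i^2}{4},$$
and therefore
$$\kappa(\lambda f_i)\ge\lambda S_i\Big(\frac{T_i}{S_i}-\sqrt{\lambda S_i}\Big)\ge\frac{A^3w_i^3}{8e}.$$
The same $\lambda$ serves all these indices, so
$$\sum_{i:\,k_i=k}w_i^3\le8e\,c_1^{-3}e^{-3\delta|k|}\,\mathcal K .$$
Summing over $k\in\mathbb Z$ completes the proof. ∎

### C.4. Proof of the upper bound in Theorem 2.1

On the open convex cone $\Gamma:=\{(\eta,v):\eta>0,\ v_i/\eta\in U_i\text{ for all }i\}$, define
$$\Psi(\eta,v):=\sum_{i=1}^\ell H_i(\eta,v_i/\eta)-C_1W\ln\eta .$$
We show that, for large enough constants $C_1$ and $C_2$ depending only on $d$,
$$\Phi(t,z):=C_2\sup_{(\eta,v)\in\Gamma}\big\{\langle v,z\rangle-\eta t-\Psi(\eta,v)\big\} \tag{20}$$
is a $CW$-s.c. barrier for $D$. Lemma C.4 then gives the result.

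**The s.c. inequality.** Fix $(\eta,v)\in\Gamma$ and let $u_i:=v_i/\eta$. Write an arbitrary direction as $\dot\eta=a\eta$, $\dot v_i=av_i+\eta h_i$. Along the line with this direction, the $i$th summand of $\Psi$ equals an affine function of the step $r$ plus
$$\phi_i(r):=J\Big(\eta(1+ar),\frac r{1+ar}\Big),$$
where $J$ is formed from $f_i$, $u_i$ and $h_i$. Taylor expansion gives
$$\phi_i''(0)=a^2J_{20}+2a(J_{11}-J_{01})+J_{02},$$
$$\phi_i'''(0)=a^3J_{30}+3a^2(J_{21}-2J_{11}+2J_{01})+3a(J_{12}-2J_{02})+J_{03}.$$
Put $y_i:=\rho_im_i$. By Lemma C.3 and $\rho_i\le1$,
$$\phi_i''(0)\ge cy_i^2-C|a|\rho_i^2y_i-Ca^2\rho_i^3\ge\tfrac c2y_i^2-C'a^2\rho_i^3,$$
$$|\phi_i'''(0)|\le C\big(|a|^3\rho_i^3+a^2\rho_i^2y_i+|a|y_i^2+y_i^3\big),$$
with $C'$ depending only on $d$.

Let $Y:=(\sum_iy_i^2)^{1/2}$. The Cauchy–Schwarz inequality gives $\sum_i\rho_i^2y_i\le\sqrt W\,Y$. The term $-C_1W\ln\eta$ contributes $C_1Wa^2$ to the second derivative and $-2C_1Wa^3$ to the third. Choose $C_1:=C'+1$. Since $W\ge1$, the directional derivatives of $\Psi$ satisfy
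$$\Psi''\ge Wa^2+cY^2,\qquad|\Psi'''|\le C\big(\sqrt W\,|a|+Y\big)^3. \tag{21}$$
Thus $C_2\Psi$ satisfies the s.c. inequality for a suitable $C_2$. Its Hessian is positive definite, because $m_i>0$ whenever $h_i\ne0$.

**Behavior at the boundary.** Consider a segment $(\eta(r),v(r))$, $r\in[0,1]$, from a point of $\Gamma$ to a boundary point. Let $a$, $u_i$ and $h_i$ refer to its point and direction at time $r<1$.

If $\eta(1)=0$, then $|a|=1/(1-r)$. Otherwise $a$ stays bounded, and for some $i$,
$$u_i+\xi h_i=v_i(1)/\eta(1)\notin U_i,\qquad\xi:=\frac{1-r}{1+a(1-r)}.$$
In this case, Lemma C.2(c) gives $y_i\ge\ell^{-1/3}/\xi$.

In both cases, (21) bounds the second derivative along the segment from below by a positive multiple of $(1-r)^{-2}$ near $r=1$. So $\Psi\to+\infty$ along the segment. By [13, Theorem 7.5], the closure of $\Psi$ equals $+\infty$ on the boundary of $\Gamma$. Hence $C_2\Psi$ is s.c.

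**The parameter.** Since $\Phi(t,z)=(C_2\Psi)_*(-C_2t,C_2z)$, the function $\Phi$ is s.c. by (A4). If the supremum in (20) is attained at $p\in\Gamma$, then (A4) also gives
$$\big\langle\Phi',(\Phi'')^{-1}\Phi'\big\rangle=C_2\,\Psi''(p)[p,p].$$
The direction $p$ corresponds to $a=1$ and $h_i=0$ for all $i$. By Lemma C.3,
$$\Psi''(p)[p,p]\le C\sum_i\rho_i^3+C_1W\le CW .$$

**The domain.** The support function of $\operatorname{dom}\Psi_*$ is the recession function of $\Psi$ [13, Theorem 13.3]. It equals $+\infty$ outside $\operatorname{cl}\Gamma$. The bound on $J_{10}$ gives $\partial_\eta H_i(\eta,u)=(f_i)_*(u)+O(1/\eta)$. So at $p=(\eta,v)\in\Gamma$, the recession function equals
$$\lim_{r\to\infty}\frac d{dr}\Psi(rp)=\eta\sum_i(f_i)_*(v_i/\eta)=\sup_{(t,z)\in D}\{\langle v,z\rangle-\eta t\}.$$
The last supremum is also a closed convex function of $p$ that equals $+\infty$ outside $\operatorname{cl}\Gamma$. Two such functions that agree on $\Gamma$ agree everywhere [13, Theorem 7.5]. Therefore $\operatorname{cl}\operatorname{dom}\Phi=D$. ∎

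## Appendix D. Comparison with some related results

### D.1. Corners and homogeneous functions [6, 11]

Nesterov and Nemirovskii bound the parameter from below by the number of independent facets at a polyhedral corner. Fawzi and Saunderson use a related argument for positively homogeneous functions, and show in particular that $2\ell+1$ is optimal for vector relative entropy. These methods give exact values where they apply, so the third row of Table 1 is weaker than their result for that set. The sets in Example 4.1 have a smooth boundary and a single recession direction.

### D.2. $p$-norms [2, 7, 12, 14]

The closest earlier work is by Bubeck, Cohen, Lee and Li [2]. For the unit $p$-norm ball in $\mathbb R^n$ with fixed $p>2$, they prove a lower bound of $n$ divided by a power of $\ln n$, for barriers invariant under sign changes. For arbitrary barriers they obtain $\max\{n^{1-2/p},n^{1/p}\}$ up to logarithmic factors. The idea of averaging a barrier over points with independent coordinates appears in their proof. Lemma B.1 instead compares product distributions with equal first and second moments, as in Lindeberg's proof of the central limit theorem.

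Hildebrand [7] and Pirau and Hildebrand [12] give further lower bounds for $p$-norm cones. Zhang, Fu and Dai [14] determine the exact optimal parameter of the three-dimensional power cone. Our constants are too large to be informative in such small dimensions.

### D.3. General constructions [3, 5, 9]

The universal and entropic barriers have parameter at most the dimension. Our construction starts from the entropic barrier of Bubeck and Eldan [3]. If every $\tau_i$ is identically $1$, then $\Psi$ is the LF conjugate of the entropic barrier of $D$, up to a constant and a multiple of $\ln\eta$. The reduction from order $\ell$ to order $1+\mathcal K$ comes from lowering the temperatures and from the terms $\frac{d_i}{2}\ln\beta$, which cancel the cost that a quadratic function would otherwise incur.
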